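# The Computational Limits of Detecting Propagated Sampling Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling bias in one subgroup of the training data propagates into a model's predictions, and exhaustive search over subgroups provably detects it. We determine what a polynomial-time auditor can do. For a subgroup of population share $\mu$ and attributes with $A$ values in total, exhaustive search needs on the order of $A/\mu$ test records. Assuming subexponential hardness of learning parity with noise, we prove that no efficient auditor is asymptotically more powerful than simply counting positive outcomes, which needs on the order of $1/\mu^2$ records. This holds even for independent uniform attributes and a consistent classifier. Locating the subgroup efficiently can require nearly $A/\mu^2$ records, and a classifier error slightly above $\mu$ can hide the bias at every polynomial sample size. We give algorithms that match these bounds on the hard instances. They also cover misspecified models, heterogeneous bias, and overlapping biased subgroups. As consequences, we obtain nearly tight computational sample bounds for learning conjunctions and margin halfspaces under random label noise, and hardness of learning conjunctions under Massart noise.

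## 1 Introduction

Prediction models in policing, lending and medicine are often trained on records whose selection depended on the outcome. If positive outcomes were oversampled within one subpopulation, the model can overstate risk for the people in it. Subgroup audits look for such errors by searching over intersections of attribute values. Their rationale is statistical: a large error in a small subgroup barely moves the population average, but stands out once the subgroup is isolated.

Ravishankar et al. (2023) gave a formal account of this **differential sampling bias**. They proved that, for a consistent classifier, the largest Bias Scan score over all rectangular subgroups eventually exceeds a significance threshold. Their guarantee concerns an exact maximum over exponentially many subgroups, whereas a real auditor runs a heuristic. It also excludes misspecified classifiers, heterogeneous bias and interacting biases, which they encountered in experiments or left for future work. We ask what an efficient auditor can provably detect.

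Our main result is that **a large bias in a rare subgroup can be computationally indistinguishable from a tiny bias spread evenly over everyone**. In that case the whole statistical advantage of subgroup search is out of reach of efficient algorithms.

Our **problem setup** has four steps. The population is reweighted inside an unknown set $S$ of mass $\mu$. A classifier is fitted to the reweighted data. It makes predictions on $n$ unbiased test records. Finally, an auditor must *detect* that bias is present, or *localize* it by approximating $S$. With $A$ the total number of attribute values, our **contributions** are:

1. We derive a propagation identity that requires only that the model fit marginal averages of its training data (Theorem 1).
2. We give polynomial-time auditors that detect bias with $O(1/\mu^2)$ records and localize it with $\widetilde O(AQ/\mu^2)$ records, where $Q$ is the number of attributes (Theorem 2).
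3. We prove that subgroup bias can be indistinguishable from a uniform shift (Theorem 3). On these instances, counting outcomes has optimal power among all efficient tests, up to an additive $o(1)$ (Corollary 1).
4. We prove that efficient localization can require $A/\mu^{2-\delta}$ records, for every $\delta>0$ (Corollary 2).
5. We show that classifier error of order $\mu$ is the threshold for efficient detection (Theorems 2 and 4).
6. We transfer these bounds to classical problems of learning with label noise (Corollary 3).

The lower bounds are conditional on a cryptographic assumption, (A3) below. The upper bounds are unconditional.

## 2 Related Work

**Bias propagation and subgroup auditing:** Bias Scan is due to Zhang and Neill (2016), and our bias model extends that of Ravishankar et al. (2023). Kearns et al. (2018) and Hébert-Johnson et al. (2018) relate auditing to weak agnostic learning. For conjunctions, agnostic learning is conditionally hard (Daniely and Vardi 2021), although subexponential algorithms exist (Diakonikolas, Kane, and Ren 2025). Hsu, Huang, and Juba (2024) prove hardness for halfspace subgroups. These hardness results allow large errors outside the subgroup. They do not apply when one subgroup is biased and all other predictions are correct.

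**Learning with label noise:** Conjunctions are efficiently learnable under random classification noise by eliminating literals (Angluin and Laird 1988; Kearns 1998). Our localization rule adapts that idea. For $\gamma$-margin halfspaces and excess error $\epsilon$, Diakonikolas et al. (2023a) give an efficient learner using $\widetilde O(\gamma^{-2}\epsilon^{-2})$ examples, although $\widetilde O(\gamma^{-2}\epsilon^{-1})$ suffice statistically. They prove a lower bound of $\widetilde\Omega(\gamma^{-1/2}\epsilon^{-2})$ for statistical query and low-degree algorithms. A related bound grows as the square root of the dimension (Diakonikolas et al. 2023b). Ours applies to all efficient algorithms and has the full factor $\gamma^{-2}$. For bounded, or Massart, noise (Sloan 1988), statistical query hardness is known for conjunctions (Chen et al. 2020) and cryptographic hardness for halfspaces (Diakonikolas et al. 2022).

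**Reductions for planted problems:** Ma and Wu (2015) and Luo and Zhang (2022) derive gaps for submatrix and subtensor problems from planted clique conjectures. Moitra and Wein (2023) and Nagda and Raghavendra (2025) identify conditionally optimal efficient tests in other models. We borrow two ideas. Deleting the low-degree Fourier terms of a conjunction appears in Feldman (2011). Turning dense noisy equations into sparse ones appears in Bangachev et al. (2025); see also Vardi (2026) for hardness of juntas from dense noisy equations. Our additional step restores the deleted terms without knowing the secret, which is what yields exact optimality of the counting test.

## 3 Preliminaries

### Notations

A record is $(X,Y)$, with $Y\in\{0,1\}$ and $X\in V=V_1\times\dots\times V_Q$. Let $A=\sum_j|V_j|$. The symbols $\mathbb P$ and $\mathbb E$ refer to the unbiased population, and $p(x)=\mathbb P(Y=1\mid X=x)$. The auditor receives a classifier $\widetilde p:V\to[0,1]$ and $n$ independent test records.

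A **rectangle** is a set $S_1\times\dots\times S_Q$ with $S_j\subseteq V_j$. The **overlap** of two sets is $\mathbb P(S\cap S')/\mathbb P(S\cup S')$. A **cell** of order $i$ fixes the values of $i$ attributes. Let $\mathcal C_r$ be the cells of order at most $r$, including $V$. Put
$$M=|\mathcal C_r|\le(A+1)^r,\qquad J=\sum_{i\le r}\binom Qi\le(Q+1)^r .$$
The residual of a cell is $R(C)=\mathbb E[(\widetilde p(X)-Y)\mathbf 1_C(X)]$. Hats denote averages over the test data.

### Bias Scan

The score of a subgroup is the log-likelihood ratio
$$F(S)=\sup_{0<q\le1}\ \sum_{i:\,x_i\in S}\Big(y_i\log q-\log\big(1-\widetilde p(x_i)+q\,\widetilde p(x_i)\big)\Big).$$
*Exhaustive Bias Scan* computes $F^*$, the maximum of $F$ over the at most $2^A$ rectangles. In practice this maximum is approximated by coordinate ascent with random restarts.

### Learning Parity with Noise

Fix $\eta\in(0,1/2)$ and a uniform secret $s\in\mathbb F_2^m$. A *real* LPN sample is $(u,\sigma)$, where $u\in\mathbb F_2^m$ is uniform and $\sigma$ is $(-1)^{\langle u,s\rangle}$, negated independently with probability $\eta$. In a *random* sample, $\sigma$ is an independent fair sign. The task is to distinguish the two sources. The fastest known algorithms take time $2^{\Theta(m/\log m)}$ (Blum, Kalai, and Wasserman 2003).

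## 4 Differential Sampling Bias

We describe the training distribution by its weights relative to the population.

**Definition 1.** Let the training distribution be proportional to $w_y(x)\,\mathbb P(X=x,Y=y)$. A set $S$ has **differential sampling bias** at least $\Delta>1$ if $w_0=w_1=1$ outside $S$ and
$$0<w_0(x)\le1\le w_1(x),\qquad w_1(x)/w_0(x)\ge\Delta\qquad\text{for all }x\in S .$$

The training odds at $x$ are then the true odds multiplied by $w_1(x)/w_0(x)$, which may vary with $x$. The resampling scheme of Ravishankar et al. (2023) is the case $w_y=\Delta^y/\mathbb E[\Delta^Y\mid X\in S]$ on $S$. If several biases act at once and their weights multiply, the definition holds for the union of their sets.

Our lower bounds use the following population.

**Definition 2.** Fix constants $g>0$ and distinct $p_0,p_1\in(0,1)$. Let $N=2^{\lceil gQ\rceil}$. In the **planted population**, the attributes $X_j=(a_j,e_j)$ are independent and uniform on $[N]\times\{\pm1\}$. For tables $t_j:[N]\to\{\pm1\}$, define
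$$S_t=\{x: e_j=t_j(a_j)\text{ for all }j\},\qquad p_t(x)=p_0+(p_1-p_0)\mathbf 1_{S_t}(x).$$
Let $\mathcal P_n$ be the law of $n$ records with $p=p_t$, for one uniformly random choice of $t$. Let $\mathcal U_n(c)$ be the law of $n$ records with $p\equiv c$.

Here $S_t$ is a rectangle of mass $\mu=2^{-Q}$, and $A=2QN=\mu^{-g+o(1)}$. The average outcome is
$$\bar p=p_0+(p_1-p_0)\mu .$$

Suppose $p_1<p_0$, and resample $S_t$ with $\Delta=\frac{p_0(1-p_1)}{p_1(1-p_0)}$. The training data then has law $\mathcal U(p_0)$, so the limit of any consistent classifier is $\widetilde p\equiv p_0$. This is an instance of the original model, and every $\Delta>1$ arises in this way. The test data has law $\mathcal P_n$. Under the null hypothesis of no bias it has law $\mathcal U_n(p_0)$. The classifier and the training distribution are identical in the two cases.

## 5 Theoretical Results

We prove four theorems. **Theorem 1** describes how bias propagates through a possibly misspecified model, and **Theorem 2** turns this into efficient auditors. **Theorems 3 and 4** show that their sample sizes and their tolerance for model error are essentially optimal.

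The upper bounds use **two assumptions**:

- **(A1)** *Marginal fit:* $\big|\mathbb E[w_Y(X)(\widetilde p(X)-Y)\mathbf 1_C(X)]\big|\le\zeta$ for every $C\in\mathcal C_r$.
- **(A2)** *Positivity:* $p(x),\widetilde p(x)\in[\kappa,1-\kappa]$ for every $x\in S$.

Assumption (A1) is multiaccuracy on the training distribution (Hébert-Johnson et al. 2018), and is much weaker than consistency. For $r=1$ and $\zeta=0$, it is the first-order optimality condition of logistic regression with main effects.

**Theorem 1.** *Suppose $S$ has differential sampling bias at least $\Delta$, and (A1)–(A2) hold. Define*
$$\rho=p(1-\widetilde p)(w_1-1)+(1-p)\,\widetilde p\,(1-w_0),\qquad\theta=\kappa^2(1-1/\Delta).$$
*Then $\rho=0$ outside $S$, $\rho\ge\theta$ on $S$, and $|R(C)-\mathbb E[\rho\,\mathbf 1_C]|\le\zeta$ for every $C\in\mathcal C_r$.*

A misspecified model may distort predictions far outside $S$. Its cell residuals nevertheless agree, up to $\zeta$, with a nonnegative measure supported on $S$.

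**Theorem 2.** *Under the conditions of Theorem 1, let $S$ be a union of $r$ rectangles with $\mathbb P(S)=\mu$, and let $\alpha,\epsilon\in(0,1)$.*

*(a) Reject when $\widehat R(V)>\zeta+\sqrt{2\log(1/\alpha)/n}$. If there is no bias and (A1) holds, this test has level $\alpha$. Under bias, its power is at least $1-\alpha$ whenever $\zeta\le\theta\mu/4$ and $n>32\log(1/\alpha)/(\theta\mu)^2$.*

*(b) Suppose $\zeta\le\epsilon\theta\mu/(4M)$ and $n\ge256\,MJ\log(4M/\alpha)/(\epsilon\theta\mu)^2$. An algorithm running in time $\mathrm{poly}(n,M)$ returns, with probability at least $1-\alpha$, a set $\widehat S\subseteq S$ with overlap at least $1-\epsilon$.*

Ravishankar et al. (2023) observed that Bias Scan's overlap stalled near $0.4$ for logistic regression without interaction terms. Part (b), with $r=1$, recovers the subgroup from such a model, given enough training and test data.

The lower bounds use a hardness assumption from cryptography (Yu and Zhang 2016). Its exponent is far below that of the best known attack.

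- **(A3)** *Hardness of LPN:* For some constant $\eta\in(0,1/2)$ and every constant $C$, circuits of size $2^{C\sqrt m}$ distinguish real from random LPN samples with advantage $o(1)$.

From now on $Q\to\infty$, so $\mu\to0$. An algorithm is **efficient** if it runs in time $\mathrm{poly}(1/\mu)$. This includes time $\mathrm{poly}(n,A)$, since $n$ and $A$ will be at most $\mathrm{poly}(1/\mu)$. Two laws are **indistinguishable** if every efficient algorithm has advantage $o(1)$. We first record what unlimited computation achieves.

**Proposition 1.** *Consider the planted population with $p_1<p_0$, and fix $\alpha,\epsilon\in(0,1)$. For a suitable constant $C$ and $n\ge CA/\mu$, exhaustive Bias Scan with threshold $A\log2+\log(1/\alpha)$ has level $\alpha$ and power $1-o(1)$. The maximum likelihood rectangle has overlap at least $1-\epsilon$ with probability $1-o(1)$.*

Our main theorem says that efficient algorithms see only the average outcome.

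**Theorem 3.** *Assume (A3) and fix $\delta>0$. If $n\le\sqrt N\,\mu^{-2+\delta}$, then $\mathcal P_n$ and $\mathcal U_n(\bar p)$ are indistinguishable.*

The proof writes $\mathbf 1_{S_t}$ as an average of $2^Q$ parities. The long parities can be generated from LPN samples. The short ones cannot, and dropping them would change the distribution. We therefore let the reduction know a small random subset of the table entries, and use those entries to form an unbiased estimate of the missing terms. A second moment bound shows that the choice of subset is statistically invisible.

Let the **counting test** be the randomized level-$\alpha$ test that rejects when $\sum_iy_i$ is small. It ignores the attributes.

**Corollary 1.** *Assume (A3), let $p_1<p_0$, and fix $\alpha\in(0,1)$. For every $n\le\mathrm{poly}(1/\mu)$, the power of any efficient level-$\alpha$ auditor against $\mathcal P_n$ is at most that of the counting test plus $o(1)$. In particular, it is at most $\alpha+o(1)$ when $n=o(\mu^{-2})$.*

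Exhaustive Bias Scan needs only $\mu^{-1-g+o(1)}$ records, and $g$ can be arbitrarily small. The gap is therefore nearly quadratic, and Theorem 2(a) shows that the exponent $2$ is tight. Corollary 1 applies to every polynomial-time implementation of Bias Scan.

**Corollary 2.** *Assume (A3) and fix $0<\delta<c$. There is a covariate distribution with $Q=\log_2(1/\mu)$ attributes and $A=\mu^{-c+o(1)}$, and a random rectangle $S$ of mass $\mu$, with the following property. Let $p=p_0+(p_1-p_0)\mathbf 1_S$ and $n\le A\mu^{-2+\delta}$. Then every efficient algorithm that outputs a set, described by any circuit, has expected overlap $o(1)$ with $S$.*

On these instances Theorem 2(b) uses $\widetilde O(A/\mu^2)$ records, so it is optimal up to $\mu^{-\delta}$ and logarithmic factors.

Theorem 2(a) also asks for $\zeta=O(\mu)$, even when the bias inside $S$ has constant size. This requirement is necessary too.

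**Theorem 4.** *Assume (A3) and fix $\delta\in(0,1)$. There are functions $p'_t$ with $\max_x|p'_t(x)-p_t(x)|\le\mu^{1-\delta}$ such that, for every $n\le\mathrm{poly}(1/\mu)$, the law of $n$ records with $p=p'_t$ and uniform $t$ is indistinguishable from $\mathcal U_n(p_0)$.*

If this population is resampled with bias $\Delta$ on $S_t$, the classifier $\widetilde p\equiv p_0$ is within $O(\mu^{1-\delta})$ of the training conditional probability at every point. That error is enough to defeat every efficient audit of the test data. Exhaustive Bias Scan still detects the bias from $O(A/\mu)$ records.

**Corollary 3.** *Assume (A3). Fix a noise rate $\eta'\in(0,1/2)$ and constants $0<\delta<\min(c,1)$. No polynomial-time learner, proper or improper, achieves excess error $\epsilon$ with constant probability in any of the following distribution-free problems.*

*(a) Conjunctions on $A=\epsilon^{-c+o(1)}$ variables, with random classification noise $\eta'$, from $A\epsilon^{-2+\delta}$ examples.*

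*(b) Halfspaces with margin $\gamma$, where $\gamma^{-2}=\epsilon^{-c+o(1)}$, with random classification noise $\eta'$, from $\gamma^{-2}\epsilon^{-2+\delta}$ examples.*

*(c) Conjunctions with Massart noise, from any polynomial number of examples, even if every flip probability is within $\epsilon^{1-\delta}$ of $\eta'$.*

Part (b) matches the algorithm of Diakonikolas et al. (2023a) up to $\epsilon^{-\delta}$ and logarithmic factors. All proofs are in the Technical Appendix.

## 6 Conclusion

Differential sampling bias can be detected and localized in polynomial time, even through a misspecified model. Under (A3), efficiency costs a factor of nearly $1/\mu$ in test records in the worst case, so the burden falls most heavily on the smallest subgroups. A failed heuristic search therefore does not carry the guarantee proved for exhaustive search.

Our results have limits. The hard subgroups are rare and involve $\log_2(1/\mu)$ attributes, so audits restricted to a constant number of attributes are not covered. The time lower bounds are superpolynomial, not exponential. The results are asymptotic, and we have not measured the gap on real data. It would be useful to identify checkable properties of a population under which efficient subgroup search keeps its advantage.

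## Technical Appendix

### Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Write
$$R(C)=\mathbb E[w_Y(\widetilde p-Y)\mathbf 1_C]+\mathbb E[(1-w_Y)(\widetilde p-Y)\mathbf 1_C].$$
The first term is at most $\zeta$ in absolute value by (A1). Conditioning on $X$ shows that the second is $\mathbb E[\rho\mathbf 1_C]$. Outside $S$, both weights are $1$, so $\rho=0$. On $S$, both $w_1-1$ and $1-w_0$ are nonnegative, so
$$\rho\ge\kappa^2(w_1-w_0)\ge\kappa^2w_1(1-1/\Delta)\ge\theta.\qquad\square$$

**Proof of Theorem 2.** (a) Without bias, $R(V)\le\zeta$. With bias, $R(V)\ge\theta\mu-\zeta$ by Theorem 1. By Hoeffding's inequality, each one-sided deviation of $\widehat R(V)$ exceeds $\sqrt{2\log(1/\alpha)/n}$ with probability at most $\alpha$. The hypotheses make twice this quantity smaller than $\theta\mu/2\le\theta\mu-2\zeta$.

(b) Put $v=\log(4M/\alpha)/n$ and
$$\tau_C=\zeta+2\sqrt{v\,\widehat{\mathbb P}(C)}+4v.$$
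Discard each $C\in\mathcal C_r$ with $\widehat R(C)\le\tau_C$. Let $\widehat S$ be the set of points in no discarded cell.

By Bernstein's inequality and a union bound, with probability at least $1-\alpha$, every cell satisfies
$$\max\big\{|\widehat R(C)-R(C)|,\ |\widehat{\mathbb P}(C)-\mathbb P(C)|\big\}\le\sqrt{2v\,\mathbb P(C)}+v .$$
The right side is at most $\mathbb P(C)/2+2v$, so $\mathbb P(C)\le2\widehat{\mathbb P}(C)+4v$. Substituting this back and using Theorem 1 gives $|\widehat R(C)-\mathbb E[\rho\mathbf 1_C]|\le\tau_C$.

Let $x\notin S$. For each of the $r$ rectangles, choose an attribute that excludes $x$. The cell fixing these attributes to their values in $x$ is disjoint from $S$, so it is discarded. Hence $\widehat S\subseteq S$.

Every discarded cell has $\mathbb E[\rho\mathbf 1_C]\le2\tau_C$. Since $\sum_C\widehat{\mathbb P}(C)=J$, Cauchy–Schwarz gives
$$\theta\,\mathbb P(S\setminus\widehat S)\le2\sum_C\tau_C\le2M\zeta+4\sqrt{MJv}+8Mv\le\epsilon\theta\mu.\qquad\square$$

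### Proof of Proposition 1

Under the null, condition on the covariates and fix a rectangle $S$. The score $F(S)$ is a nonincreasing function of $\sum_{x_i\in S}y_i$. Take the largest value of this sum for which $F(S)>h$, if there is one, and a $q$ witnessing that inequality. Whenever $F(S)>h$, the likelihood ratio for this fixed $q$ exceeds $e^h$. That ratio has mean $1$, so the event has probability at most $e^{-h}$. A union bound over $2^A$ rectangles gives the level.

Under the alternative, take $S=S_t$ and $q=1/\Delta$. Each record in $S_t$ contributes a bounded term with mean $\mathrm{KL}(p_1\|p_0)>0$. Thus $F^*\ge n\mu\,\mathrm{KL}(p_1\|p_0)/2$ with probability $1-o(1)$, which exceeds the threshold for large $C$. The same holds if $p_t$ is perturbed uniformly by $o(1)$.

Finally, let $c_0=1-\sqrt{p_0p_1}-\sqrt{(1-p_0)(1-p_1)}>0$. Apply Markov's inequality to the square root of the likelihood ratio. A rectangle $S'$ is at least as likely as $S_t$ with probability at most $(1-c_0\mathbb P(S'\triangle S_t))^n$. So the maximizer has $\mathbb P(S'\triangle S_t)\le\epsilon\mu$, except with probability $2^Ae^{-c_0\epsilon\mu n}=o(1)$. $\square$

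### Proof of Theorem 3 (and associated Lemmas)

Write $\beta=p_1-p_0$, $z_j=e_jt_j(a_j)$, and $\chi_T=\prod_{j\in T}z_j$ for $T\subseteq[Q]$. Since $\mathbf 1_{S_t}=\prod_j(1+z_j)/2$,
$$p_t(x)=\sum_T\gamma^*_T\chi_T,\qquad\gamma^*_T=p_0\mathbf 1\{T=\emptyset\}+\beta\mu.\tag{1}$$
In this section and the next, $\gamma$ denotes a vector of coefficients.

A *query* $T$ returns $\chi_T$, negated independently with probability $\eta$. Given $P\subseteq[Q]$ and an integer $H\ge1$, call $T$ **long** if $|T\setminus P|\ge H$. Call queries $T_1,\dots,T_l$ **admissible** if the symmetric difference $T_I$ of $(T_i)_{i\in I}$ is long for every nonempty $I\subseteq[l]$.

Lemma 1 generates outcomes from admissible queries. Lemma 2 answers such queries using LPN samples. Lemma 3 hides the reduction's own randomness.

**Lemma 1.** *There are constants $L\ge1$ and $\epsilon_0>0$, depending only on $p_0,p_1,\eta$, with the following property. Suppose that all but an $\epsilon_0$ fraction of the subsets of $[Q]$ are long. Let $\gamma$ be supported on long sets and subsets of $P$, with $\|\gamma-\gamma^*\|_1\le\epsilon_0$.*

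*Then there is a procedure, running in time $2^{O(Q)}$, that first chooses at most $L$ admissible queries, then reads their answers and $(z_j)_{j\in P}$, and outputs a bit with mean $\sum_T\gamma_T\chi_T$. If the answers are replaced by independent fair signs, the mean is $\sum_{T\subseteq P}\gamma_T\chi_T$.*

**Proof.** Choose $\lambda\in(0,1)$ small enough that $\pi_i=(p_i-\lambda/2)/(1-\lambda)$ lies in $(0,1)$ for $i=0,1$.

We first find $\psi:\{\pm1\}^L\to[0,1]$ with mean $\pi_0$ on fair signs and mean $\pi_1$ on independent signs of mean $1-2\eta$. Consider the event that the average sign exceeds $(1-2\eta)/2$. As $L\to\infty$, its probabilities under these two laws tend to $0$ and $1$. Let $\psi$ take one value off this event and another on it, and solve the two linear equations for the means. The solution tends to $(\pi_0,\pi_1)$, so it lies in $[0,1]^2$ for large $L$. Fix such an $L$ and put
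$$\epsilon_0=\frac{\lambda(1-2\eta)}{2(4^L+1)} .$$

*Procedure I.* Draw $T_1,\dots,T_L$ independently and uniformly. If they are admissible, query them and output $1$ with probability $\psi(\text{answers})$. Otherwise output $0$.

Suppose first that the admissibility check were omitted. If every $z_j=1$, the answers are independent with mean $1-2\eta$. Otherwise they are independent and fair. The output would therefore have mean $\pi_0+(\pi_1-\pi_0)\mathbf 1_{S_t}$.

For fixed queries, the mean is
$$\sum_{I\subseteq[L]}\widehat\psi(I)(1-2\eta)^{|I|}\chi_{T_I},$$
where $\widehat\psi$ denotes the Fourier coefficients of $\psi$. The coefficients here have $\ell_1$ norm at most $2^L$. Each $T_I$ with $I\ne\emptyset$ is uniform, so the check fails with probability at most $2^L\epsilon_0$.

Let $\gamma'$ be the coefficient vector of Procedure I with the check. It is supported on $\emptyset$ and long sets, and is within $4^L\epsilon_0$ of the unchecked vector in $\ell_1$. Define
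$$\phi_T=\gamma_T-(1-\lambda)\gamma'_T-\tfrac\lambda2\mathbf 1\{T=\emptyset\}.$$
By (1) and the choice of $\pi_i$, we have $\|\phi\|_1\le(4^L+1)\epsilon_0=\lambda(1-2\eta)/2$. Moreover, $\phi$ is supported on long sets and subsets of $P$.

*Procedure II.* Select $T$ with probability $2|\phi_T|/(\lambda(1-2\eta))$. With the remaining probability, output a fair bit. If $T$ is selected, obtain a sign of mean $(1-2\eta)\chi_T$: query $T$ if it is long, and otherwise compute $\chi_T$ and add noise. Output $1$ when this sign equals the sign of $\phi_T$. The mean output is $\frac12+\lambda^{-1}\sum_T\phi_T\chi_T$.

Run Procedure I with probability $1-\lambda$ and Procedure II otherwise. The resulting mean is $\sum_T\gamma_T\chi_T$. Fair answers remove exactly the long terms from both procedures. All coefficients can be computed by enumerating the $2^{QL}$ query tuples. $\square$

Now set $H=2^Ld$, for an integer $d\ge1$ chosen below. Identify $[N]$ with the field $\mathbb F$ of order $N$. For large $Q$ we have $N\ge Q$, so we can fix distinct $\omega_1,\dots,\omega_Q\in\mathbb F$.

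We use LPN in dimension $m=d\log_2N$. The trace pairing is nondegenerate, so a change of basis lets us take $u,s\in\mathbb F^d$, with noiseless label $(-1)^{\mathrm{Tr}(\sum_iu_is_i)}$. We regard $s$ as a polynomial of degree less than $d$.

The reduction chooses sets $K_j\subseteq\mathbb F$ of **known** entries, and uniform tables $t_j^\circ$. It implicitly defines
$$t_j(a)=\begin{cases}t_j^\circ(a),&a\in K_j,\\ t_j^\circ(a)\,(-1)^{\mathrm{Tr}(a\,s(\omega_j))},&a\notin K_j.\end{cases}\tag{2}$$
The tables $t$ are uniform and independent of $(s,K)$. Let $P(a)=\{j:a_j\in K_j\}$. The reduction can compute $z_j$ for every $j\in P(a)$.

**Lemma 2.** *Suppose that, for each $P$, we can sample a tuple of at most $L$ admissible queries in time $2^{O(Q)}$. Using real LPN samples, in expected time $2^{O(Q)}$ we can generate a uniform $x=(a,e)$, a tuple with the law prescribed for $P(a)$, and correctly distributed answers for the tables (2). With random LPN samples, the answers are instead independent fair signs.*

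**Proof.** For admissible $T_1,\dots,T_l$, define
$$U_i(a)=\sum_{j\in T_i\setminus P}a_j\,(1,\omega_j,\dots,\omega_j^{d-1}).$$
We claim that the $\mathbb F$-linear map $a\mapsto(U_1(a),\dots,U_l(a))$ is onto.

Give position $j$ the pattern $v(j)=(\mathbf 1\{j\in T_i\setminus P\})_{i\le l}\in\mathbb F_2^l$. Call a pattern *frequent* if it occurs at least $d$ times. The frequent patterns span $\mathbb F_2^l$. If they did not, the indicator of some nonempty $I$ would be orthogonal to all of them. Then $T_I\setminus P$ would contain only positions with infrequent patterns, of which there are fewer than $2^Ld$. This contradicts admissibility.

A linear functional vanishing on the image corresponds to polynomials $f_1,\dots,f_l$ of degree less than $d$ with $\sum_iv(j)_if_i(\omega_j)=0$ for all $j$. For each frequent $v$, the polynomial $\sum_iv_if_i$ has $d$ roots, so it is zero. Since the frequent patterns span, every $f_i$ is zero. This proves the claim.

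To generate the output, draw $P$ with the law of $P(a)$ for uniform $a$, and draw its queries. Then repeat the following trial until it accepts:

1. Take fresh LPN samples $(u_i,\sigma_i)$ for $i\le l$.
2. Draw $a$ uniformly from the solutions of $U_i(a)=u_i$, $i\le l$.
3. Accept if $P(a)=P$.

By surjectivity, the vector $a$ in each trial is uniform and independent of the LPN noise. The accepted $a$ is therefore uniform conditional on $P(a)=P$, whatever the queries were. So $a$ is uniform overall, and the queries have the required conditional law. The expected number of trials is $\sum_P\Pr(P)/\Pr(P)\le2^Q$, where the sum is over patterns of positive probability.

Finally, draw $e$ uniformly and answer $T_i$ with $\sigma_i\prod_{j\in T_i}e_jt_j^\circ(a_j)$. By (2), this is $\chi_{T_i}$ with independent noise when the samples are real. It is an independent fair sign when they are random. $\square$

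The next lemma uses the standard second moment method for mixtures (Ingster and Suslina 2003).

**Lemma 3.** *Let $\xi=(\xi_{j,a})_{j\le Q,\,a\in\mathbb F}$ have independent coordinates. Suppose $q_\xi(x)\in[0,1]$ depends on $\xi$ only through $(\xi_{j,a_j})_{j\le Q}$. Let $\bar q(x)=\mathbb E_\xi\,q_\xi(x)$, and assume $\kappa\le\bar q\le1-\kappa$ and $|q_\xi-\bar q|\le\varepsilon$ everywhere.*

*Let $\mathcal M$ be the law of $n$ records with uniform covariates and $p=q_\xi$, for one random $\xi$. Let $\overline{\mathcal M}$ be the corresponding law with $p=\bar q$. Then*
$$4\,\mathrm{TV}(\mathcal M,\overline{\mathcal M})^2\le\exp\!\Big(\frac{n^2Q\varepsilon^4}{2\kappa^4N}\Big)-1 .$$

**Proof.** For an independent copy $\xi'$, put
$$G(\xi,\xi')=\mathbb E_x\,\frac{(q_\xi-\bar q)(q_{\xi'}-\bar q)}{\bar q(1-\bar q)} .$$
The inner product of the two single-record likelihood ratios is $1+G\ge0$. Hence
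$$1+\chi^2(\mathcal M\,\|\,\overline{\mathcal M})=\mathbb E(1+G)^n\le\mathbb E\,e^{nG}.$$
Fix $\xi'$. Then $G$ has mean zero over $\xi$. Changing one of the $QN$ coordinates of $\xi$ affects a $1/N$ fraction of the points $x$, so it changes $G$ by at most $2\varepsilon^2/(\kappa^2N)$. The bounded differences inequality gives
$$\mathbb E_\xi\,e^{nG}\le\exp\!\Big(\frac{n^2}{8}\cdot QN\cdot\frac{4\varepsilon^4}{\kappa^4N^2}\Big).$$
The claim follows from $4\,\mathrm{TV}^2\le\chi^2$. $\square$

**Proof of Theorem 3.** We may assume $\delta\le1$.

*Parameters.* Put $\nu=\delta/8$. Choose a constant $\pi\in(0,1)$ with $2\pi^\nu\le2^{-(g+5)}$. Let $d=\lfloor\nu'Q\rfloor$, with the constant $\nu'>0$ small enough that
$$W:=\sum_{i<H}\binom Qi\pi^{-i}\le\Big(\frac{\mathrm e\,Q}{\pi H}\Big)^H\le2^{\nu Q}=\mu^{-\nu}.\tag{3}$$
This is possible because $h\log(\mathrm e/(\pi h))\to0$ as $h\to0$. We now have $m=\Theta(Q^2)$, so time $2^{O(Q)}$ is $2^{O(\sqrt m)}$.

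Put each element of $\mathbb F$ into each $K_j$ independently with probability $\pi$. For fixed $x$, the set $P=P(a)$ then contains each position independently with probability $\pi$. Call $P$ **good** if $|P|\le\nu Q$. A union bound gives
$$\Pr_K(P\text{ is not good})\le2^Q\pi^{\nu Q}\le\mu^{g+5}.\tag{4}$$

*Restoring the short terms.* Define
$$c_T=\frac{\Pr_K(T\text{ is not long})}{\Pr_K(T\subseteq P)}=\sum_{i<H}\binom{|T|}{i}\Big(\frac{1-\pi}{\pi}\Big)^i\le W,$$
$$\gamma_T(P)=p_0\mathbf 1\{T=\emptyset\}+\beta\mu\big(\mathbf 1\{T\text{ is long}\}+c_T\mathbf 1\{T\subseteq P\}\big).$$
Then $c_\emptyset=1$, and by construction
$$\mathbb E_K\,\gamma(P)=\gamma^*.\tag{5}$$
At most $2^{|P|}W$ sets are not long, and $P$ has $2^{|P|}$ subsets. Therefore
$$\|\gamma(P)-\gamma^*\|_1\le2\mu\,2^{|P|}W\le\begin{cases}2\mu^{1-2\nu}&\text{if }P\text{ is good},\\2\mu^{-\nu}&\text{always}.\end{cases}\tag{6}$$
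For good $P$, the fraction of sets that are not long is at most $\mu^{1-2\nu}$. So Lemma 1 applies to $\gamma(P)$ when $Q$ is large.

*The reduction.* Draw $K$ and $t^\circ$ once. Generate $n$ records by combining Lemmas 1 and 2 with coefficients $\gamma(P)$. Abort if any $P$ is not good, or if the total number of trials exceeds $n4^Q$. We have $n=O(\mu^{-2-g/2})$, so (4) and Markov's inequality show that the abort probability is $o(1)$. Rounding all sampling probabilities to $O(Q)$ bits changes the output law by $o(1)$.

We may therefore assign any convenient outcome probability to records whose $P$ is not good, at a cost of $o(1)$ in total variation.

*Real samples.* Condition on $t$, which is uniform and independent of $K$. Given $K$, the records are independent, have uniform covariates, and have outcome probability
$$q_K(x)=p_t(x)+\mathbf 1\{P\text{ good}\}\sum_T\big(\gamma_T(P)-\gamma^*_T\big)\chi_T .$$
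Let $\bar q=\mathbb E_Kq_K$. By (5), the sum has mean zero when the indicator is removed. So (4) and (6) give
$$|\bar q-p_t|\le2\mu^{g+5-\nu},\qquad|q_K-\bar q|\le4\mu^{1-2\nu}.$$
Apply Lemma 3 with $\xi_{j,a}=\mathbf 1\{a\in K_j\}$, $\varepsilon=4\mu^{1-2\nu}$, and a constant $\kappa>0$. The exponent in that lemma is
$$O\big(n^2Q\mu^{4-8\nu}/N\big)=O\big(Q\mu^{2\delta-8\nu}\big)=O(Q\mu^\delta)=o(1).\tag{7}$$
Replacing $\bar q$ by $p_t$ costs at most $2n\mu^{g+5-\nu}=o(1)$. These bounds are uniform in $t$, so the output is within $o(1)$ of $\mathcal P_n$ in total variation.

*Random samples.* Now condition on $K$. Given $t^\circ$, the last assertions of Lemmas 1 and 2 show that the outcome probability is
$$q_{t^\circ}(x)=\bar p+\mathbf 1\{P\text{ good}\}\,\beta\mu\sum_{\emptyset\ne T\subseteq P}c_T\prod_{j\in T}e_jt_j^\circ(a_j).$$
Its mean over $t^\circ$ is exactly $\bar p$, and $|q_{t^\circ}-\bar p|\le\mu^{1-2\nu}$. Apply Lemma 3 with $\xi=t^\circ$. By (7), the output is within $o(1)$ of $\mathcal U_n(\bar p)$.

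Suppose an efficient algorithm distinguished $\mathcal P_n$ from $\mathcal U_n(\bar p)$ with advantage bounded away from zero for infinitely many $Q$. Composed with the reduction, it would distinguish real from random LPN samples in time $2^{O(\sqrt m)}$ for infinitely many $m$. This contradicts (A3). $\square$

### Proof of Theorem 4

Use the same $d$, $H$ and $W$, but take every $K_j$ to be empty, so that $P=\emptyset$. Define
$$\gamma_T=p_0\mathbf 1\{T=\emptyset\}+\beta\mu\,\mathbf 1\{|T|\ge H\},\qquad p'_t=\sum_T\gamma_T\chi_T.$$
By (3),
$$\max_x|p'_t(x)-p_t(x)|\le\|\gamma-\gamma^*\|_1\le\mu W\le\mu^{1-\delta}.$$
The fraction of sets that are not long is also at most $\mu W$, so Lemmas 1 and 2 apply for large $Q$.

Real samples yield independent records with $p=p'_t$, for uniform $t$. Random samples yield independent records with $p\equiv\gamma_\emptyset=p_0$. Truncating the trials and rounding as before costs $o(1)$. For any $n\le\mathrm{poly}(1/\mu)$, the reduction takes time $2^{O(\sqrt m)}$, so (A3) gives the result. $\square$

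### Proofs of Corollaries 1–3

**Proof of Corollary 1.** First suppose $n\le\mu^{-2-g/4}$. Theorem 3 applies with $\delta=g/4$. So the auditor's power against $\mathcal P_n$ is within $o(1)$ of its power against $\mathcal U_n(\bar p)$.

By the Neyman–Pearson lemma, the counting test is the most powerful level-$\alpha$ test of $\mathcal U_n(p_0)$ against $\mathcal U_n(\bar p)$. It has exactly the same power against $\mathcal P_n$, because $\sum_iy_i\sim\mathrm{Binomial}(n,\bar p)$ under both laws.

If instead $n>\mu^{-2-g/4}$, then $n\mu^2\to\infty$, and the counting test has power $1-o(1)$ by Chebyshev's inequality. The final claim follows from $\mathrm{KL}(\mathcal U_n(\bar p)\,\|\,\mathcal U_n(p_0))=O(n\mu^2)$ and Pinsker's inequality. $\square$

The other two corollaries use the fact that a proposed subgroup can be checked cheaply.

**Lemma 4.** *Fix $c'>0$. Given a circuit for a set $\widehat S$ and $Q/\mu$ fresh records, an efficient test does the following. It accepts with probability $1-o(1)$ if $\widehat S$ has overlap at least $c'$ with $S_t$ and $\max_x|p(x)-p_t(x)|=o(1)$. It accepts with probability $o(1)$ if $p\equiv p_0$ or $p\equiv\bar p$.*

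**Proof.** Accept if at least $\sqrt Q$ records lie in $\widehat S$ and their mean outcome differs from $p_0$ by at least $c'|\beta|/2$.

In the first case, $\mathbb P(\widehat S)\ge c'\mu$ and $\mathbb P(S_t\mid\widehat S)\ge c'$. So the expected count is at least $c'Q$, and the conditional mean outcome differs from $p_0$ by at least $c'|\beta|-o(1)$. In the second case, that mean is within $\mu$ of $p_0$. Chernoff and Hoeffding bounds complete the proof. $\square$

**Proof of Corollary 2.** Take $g=\delta/2$ and $B=\lceil\mu^{-(c-g)}\rceil$. Form $B$ planted populations with independent tables $t^{(1)},\dots,t^{(B)}$. A record chooses $b\in[B]$ uniformly and is drawn from population $b$. Its $j$th attribute is $(b,a_j,e_j)$.

Let $S$ be the rectangle that allows the values $(b,a,t_j^{(b)}(a))$ in attribute $j$. It has mass $\mu$. Also $A=2QBN=\mu^{-c+o(1)}$, and $A\mu^{-2+\delta}\le B\mu^{-2}$ for large $Q$.

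Suppose that, for some constant $c'>0$ and infinitely many $Q$, an efficient algorithm attains overlap at least $2c'$ with probability at least $c'$. On that event, define
$$I_b=\mathbb P(\widehat S\cap S\mid b)/\mu\le1,\qquad O_b=\mathbb P(\widehat S\cup S\mid b)/\mu\ge1.$$
Since $\mathbb E_bI_b\ge2c'\,\mathbb E_bO_b$,
$$\Pr_b(I_b\ge c'O_b)\ge\mathbb E_bI_b-c'\,\mathbb E_bO_b\ge c'.$$

Now take $3\mu^{-2}$ challenge records, drawn from $\mathcal P$ or $\mathcal U(\bar p)$. Choose $b^*$ uniformly. Use the challenge for population $b^*$, simulate the other populations, and run the algorithm. With probability $1-o(1)$ it consumes at most $2\mu^{-2}$ challenge records. Apply Lemma 4 to the restriction of $\widehat S$ to population $b^*$, using the remaining records.

Under $\mathcal P$, the index $b^*$ is independent of the tables and the algorithm's input, so the test accepts with probability at least $c'^2-o(1)$. Under $\mathcal U(\bar p)$, it accepts with probability $o(1)$. This contradicts Theorem 3, applied with $g/4$ in place of $\delta$. $\square$

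**Proof of Corollary 3.** Take $p_0=\eta'$ and $p_1=1-\eta'$. Encode $x$ by its $A$ attribute-value indicators. A rectangle becomes the conjunction of the negated indicators of its excluded values. The outcome is this conjunction with random classification noise $\eta'$.

Set $\epsilon=(1-2\eta')\mu/4$. A hypothesis with excess error at most $\epsilon$ disagrees with the conjunction on mass at most $\mu/2$, so its positive set has overlap at least $1/2$. For large $Q$, this remains true if the flip probabilities are perturbed uniformly by $o(1)$.

(a) Apply Corollary 2 with $\delta/2$ in place of $\delta$, which absorbs constant factors.

(b) Give each indicator weight $1/(2Q)$, and subtract $1$ if its value is excluded. The inner product with $x$ is $1/2$ minus the number of violated attributes. The weight vector has norm at most $\sqrt A$, and $x$ has norm $\sqrt Q$. After normalization, the conjunction is a halfspace with margin at least $\gamma=1/(2\sqrt{AQ})$. Since $Q=O(\log(1/\epsilon))$, the same application of Corollary 2 proves the claim.

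(c) Use Theorem 4 with $\delta/2$. The flip probabilities are within $\mu^{1-\delta/2}\le\epsilon^{1-\delta}$ of $\eta'$ for large $Q$. A successful learner followed by the test of Lemma 4 would distinguish these records from $\mathcal U(p_0)$, contradicting Theorem 4. $\square$
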